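\documentclass[prl,twocolumn,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\usepackage{times}
\usepackage{bbold}
\usepackage{braket}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{document}
\title{Threefold Way for Typical Entanglement from a Single Twirl}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yagi, Mochizuki, and Gong showed that the reduced density matrix of a symmetric random state is a direct sum of Laguerre orthogonal, unitary, and symplectic ensembles. Their theorem concerns spins carrying the regular representation of a finite group, optionally combined with an involutory time reversal, and allows the symmetry to be fractionalized on the subsystems. We give a short proof of the whole theorem. The reduced density matrix is the group average, or \emph{twirl}, of that of a smaller random state on which no unitary symmetry is imposed. Twirling hands each irreducible representation space to the environment, and the ensemble is read off from the action of time reversal on the enlarged environment. The proof rests on Schur's lemma and linear algebra. It needs no Fourier transform, orthogonality relation, or covariance calculation, and it treats ordinary and fractionalized time reversal together.
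\end{abstract}
\maketitle

\emph{Introduction.---}
Random pure states are a standard benchmark for entanglement in complex quantum systems, from black holes to thermalizing matter \cite{Page,Popescu,Bianchi}. They are tractable because, in the absence of symmetry, their reduced density matrices form the Laguerre unitary ensemble (LUE) of random matrix theory \cite{Zyczkowski}. This ensemble has an orthogonal and a symplectic relative, the LOE and LSE \cite{Forrester}. For Hamiltonians, Dyson explained how symmetry selects among the three types \cite{Dyson}. Yagi, Mochizuki, and Gong \cite{YMG} obtained the corresponding result for entanglement. In their model, a finite unitary symmetry and an optional time reversal symmetry (TRS), possibly fractionalized across the cut, always produce a direct sum of LOE, LUE, and LSE blocks.

The proof in Ref.~\cite{YMG} is a direct calculation. It establishes the orthogonality relations for projective representations, block-diagonalizes the coefficient matrix by a Fourier transform, and computes the covariances of the entries for each type of irreducible representation (irrep). Fractionalized TRS then requires three further calculations, one for each type of block. The same work sketches a second route, which decomposes both subsystems into irreps and takes the normal forms of TRS as given. Without TRS or cocycles, the Fourier method also appears in the study of random convolution operators \cite{Adamczak,Bandeira}.

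In this Letter, we prove the theorem of Ref.~\cite{YMG} by reducing it to the case of no unitary symmetry. The key observation is that the reduced density matrix of the model is a twirl. The tools that we then apply are classical. The relation between twirls, partial traces, and regular representations is familiar from quantum reference frames \cite{Kitaev,Bartlett}. Twirled real Wishart matrices are known in statistics to split into real, complex, and quaternionic blocks \cite{Andersson,Graczyk}, and twirled random states occur in work on entanglement asymmetry \cite{Russotto}. Our treatment of TRS combines Wigner's normal form \cite{Wigner}, the factorization behind Dyson's classification \cite{Dyson,Zirnbauer}, and the trace argument for Frobenius-Schur indicators \cite{Frobenius,Kawanaka}. We prove each of these tools in the form needed.

\emph{Random states and Laguerre ensembles.---}
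A vector $\ket{x}=\sum_{i,j}X_{ij}\ket{i}\ket{j}$ with an $m\times k$ coefficient matrix $X$ has reduced density matrix $XX^\dag$. As in Ref.~\cite{YMG}, we leave states unnormalized. We write $\mathrm{LUE}^{m\times k}$ for the law of $XX^\dag$ when the entries of $X$ are independent $\mathcal{CN}(0,1)$ variables, and $\mathrm{LOE}^{m\times k}$ when they are independent $\mathcal{N}(0,1)$ variables. For $\mathrm{LSE}^{m\times k}$, the matrix $X$ consists of blocks $\left(\begin{smallmatrix}p&q\\-\bar q&\bar p\end{smallmatrix}\right)$ in which all $p,q$ are independent $\mathcal{CN}(0,1)$ variables. Equivalently, $X$ has the following Gaussian weights:
\begin{equation}
\begin{aligned}
\mathrm{LUE}:&\quad e^{-\Tr XX^\dag}&&\text{on all complex }X,\\
\mathrm{LOE}:&\quad e^{-\Tr XX^\dag/2}&&\text{on }X=\overline{X},\\
\mathrm{LSE}:&\quad e^{-\Tr XX^\dag/2}&&\text{on }X=\sigma_y\overline{X}\sigma_y.
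\end{aligned}
\label{eq:weights}
\end{equation}
Here a weight is an unnormalized density with respect to Lebesgue measure on the indicated real vector space, and $\sigma_y$ stands for $\mathbb{1}\otimes\sigma_y$ of the appropriate size.

\emph{General setup.---}
We recall the model of Ref.~\cite{YMG}. Let $G_0$ be a finite group and $\omega:G_0\times G_0\to U(1)$ a 2-cocycle, so that $\omega(g,h)\omega(gh,k)=\omega(g,hk)\omega(h,k)$. The subsystems are $a=L\cup l$ and $b=r\cup R$. The spins $l$ and $r$ have orthonormal bases $\{\ket{g}\}_{g\in G_0}$, while $L$ and $R$ have dimensions $d_L$ and $d_R$. The symmetric random state has the coefficient matrix
\begin{equation}
W_{Lg_l,\,g_rR}=\frac{\omega(g_r,g_r^{-1}g_l)}{\sqrt{|G_0|}}\,c_{L,g_r^{-1}g_l,R}.
\label{eq:W}
\end{equation}
We collect the random coefficients into a vector on $a\cup R$,
\begin{equation}
\ket{c}=\sum_{L,g,R}c_{L,g,R}\ket{L,g}\ket{R}\in\cH_a\otimes\cH_R .
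\end{equation}
If the symmetry group is $G=G_0$, this vector is unconstrained and has weight $e^{-\braket{c|c}}$.

With TRS, the group is $G=G_0\rtimes\mathbb{Z}_2^{\cT}$. The time reversal $t$ acts on $G_0$ by the automorphism $\tilde g=tgt$, and the cocycle obeys
\begin{equation}
\omega(g,h)\,\omega(\tilde g,\tilde h)=1.
\label{eq:gauge}
\end{equation}
There is also a sign $\epsilon=\omega(t,t)=\pm1$. The value $\epsilon=-1$ describes fractionalized TRS and requires even $d_L$ and $d_R$. The $d_L\times d_R$ matrices $c_g=(c_{L,g,R})$ are subject to
\begin{equation}
c_{\tilde g}=\overline{c_g}\quad(\epsilon=1),\qquad
c_{\tilde g}=\sigma_y\overline{c_g}\sigma_y\quad(\epsilon=-1),
\label{eq:constraint}
\end{equation}
and $\ket{c}$ has weight $e^{-\braket{c|c}/2}$ on the solution space. Thus each pair $g\neq\tilde g$ carries one complex Gaussian matrix, and each $g=\tilde g$ a real or quaternionic one, normalized as in Eq.~(\ref{eq:weights}). Reference~\cite{YMG} also generates the case $\epsilon=-1$ from $\epsilon=1$ by a unitary gate $\Upsilon$. This gives the same law, since $\Upsilon$ maps one solution space isometrically onto the other.

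\emph{Threefold way from twirling.---}
Let $\cD^\alpha$ run over the inequivalent unitary irreps of $G_0$ with cocycle $\omega$, meaning that $\cD^\alpha(g)\cD^\alpha(h)=\omega(g,h)\cD^\alpha(gh)$. The irrep $\alpha$ acts on a space $V_\alpha$ of dimension $d_\alpha$. With TRS, Eq.~(\ref{eq:gauge}) shows that $g\mapsto\overline{\cD^\alpha(\tilde g)}$ is again such an irrep. We call its class $\alpha^\star$, so that $\alpha^{\star\star}=\alpha$, and define the indicator
\begin{equation}
\iota_\alpha=\frac{1}{|G_0|}\sum_{g\in G_0}\omega(\tilde g,g)\Tr\cD^\alpha(\tilde gg).
\label{eq:indicator}
\end{equation}

\begin{theorem}[Yagi, Mochizuki, and Gong \cite{YMG}]
\label{thm:main}
Let $W$ be the random matrix (\ref{eq:W}) in the setup above. There is a nonrandom orthonormal basis of $\cH_a$ in which $WW^\dag$ has the following law. For $G=G_0$, it is
\begin{equation}
\bigoplus_\alpha\frac{\mathbb{1}_{d_\alpha}}{d_\alpha}\otimes\mathrm{LUE}_\alpha .
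\label{eq:one}
\end{equation}
For $G=G_0\rtimes\mathbb{Z}_2^{\cT}$, it is
\begin{equation}
\begin{split}
&\bigg[\bigoplus_{\alpha\in R_+}\frac{\mathbb{1}_{d_\alpha}}{d_\alpha}\otimes\mathrm{LOE}_\alpha\bigg]
\oplus\bigg[\bigoplus_{\alpha\in R_-}\frac{\mathbb{1}_{d_\alpha}}{d_\alpha}\otimes\mathrm{LSE}_\alpha\bigg]\\
&\quad\oplus\bigg[\bigoplus_{\alpha\in R_0}\frac{\mathbb{1}_{d_\alpha}}{d_\alpha}\otimes\left(\mathrm{LUE}_\alpha\oplus\overline{\mathrm{LUE}_\alpha}\right)\bigg].
\end{split}
\label{eq:three}
\end{equation}
Here $R_\pm=\{\alpha:\iota_\alpha=\pm\epsilon\}$, and $R_0$ contains one member of each pair $\{\alpha,\alpha^\star\}$ with $\iota_\alpha=0$. The ensemble labeled by $\alpha$ has parameters $d_Ld_\alpha\times d_Rd_\alpha$, ensembles with different labels are independent, and the bar denotes the complex conjugate of the same sample.
\end{theorem}

The complete proof is in the Supplemental Materials below. It starts from the projective regular representation on $a$,
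\begin{equation}
\cD(h)=\mathbb{1}_L\otimes\sum_{g\in G_0}\omega(h,g)\ket{hg}\bra{g}.
\label{eq:regular}
\end{equation}
Setting $g_r=h$ and $g_l=hg$ in Eq.~(\ref{eq:W}), we see that the state of $a\cup b$ is $|G_0|^{-1/2}\sum_h\cD(h)\ket{c}\otimes\ket{h}_r$. Tracing out $r$ and $R$ gives
\begin{equation}
WW^\dag=\frac{1}{|G_0|}\sum_{h\in G_0}\cD(h)\big(\Tr_R\ket{c}\bra{c}\big)\cD(h)^\dag .
\label{eq:twirl}
\end{equation}
This twirl discards the state of each irrep space $V_\alpha\,$ and replaces it by $\mathbb{1}_{d_\alpha}/d_\alpha$. The environment therefore grows from $\cH_R$ to $V_\alpha\otimes\cH_R$, which explains the parameter $d_Rd_\alpha$. Independence comes from the fact that the blocks are built from orthogonal components of one Gaussian vector.

TRS either pairs two sectors or preserves a sector. In the latter case, $V_\alpha$ carries its own time reversal $\tau_\alpha$, whose square is $\iota_\alpha$. Time reversal on the enlarged environment then squares to $\epsilon\iota_\alpha$, and this one sign decides between the LOE and the LSE. For this reason $\epsilon=-1$ needs no separate argument.

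\emph{Examples.---}
Take $G_0=\mathbb{Z}_3$ with $\omega=1$ and $\epsilon=1$. If $\tilde g=g$, time reversal exchanges the two nontrivial characters, and we obtain $\mathrm{LOE}\oplus\mathrm{LUE}\oplus\overline{\mathrm{LUE}}$. If $\tilde g=g^{-1}$, it preserves every character and $\tau_\alpha$ is the complex conjugation $K$, so we obtain three independent LOEs.

The quaternion group $Q_8$ with $\omega=1$ and $\tilde g=g$ was found in Ref.~\cite{YMG} to yield an LSE block even for $\epsilon=1$. Its two-dimensional irrep consists of $SU(2)$ matrices, so $\tau_\alpha=i\sigma_yK$. The twirl thus moves a Kramers doublet into the environment, which fractionalizes TRS within this sector. For $\epsilon=-1$ the two minus signs cancel, and the same block follows the LOE.

\emph{Summary and outlook.---}
We have derived Theorem~\ref{thm:main} from the identity (\ref{eq:twirl}), which reduces each symmetry sector to a random state with at most TRS. The identity uses the regular representation on the spin $r$, as in the theorem, and we have not treated the other representations discussed in the supplement of Ref.~\cite{YMG}. Its right-hand side also makes sense for a compact group acting on a finite-dimensional $\cH_a$, and may be a convenient starting point for continuous symmetries.

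\clearpage
\begin{center}
\textbf{\large Supplemental Materials}
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

We fix the notation, establish two lemmas on anti-unitary operators, and prove Theorem~\ref{thm:main}.

\section{Definitions}

We use two textbook facts, which hold for any family of unitary matrices and hence for any cocycle. First, a representation is an orthogonal direct sum of irreps. Second (Schur's lemma), the intertwiners between two irreps are the multiples of one unitary if the irreps are equivalent, and vanish otherwise.

By the cocycle condition, Eq.~(\ref{eq:regular}) defines a representation with cocycle $\omega$. We can therefore write
\begin{equation}
\cH_a=\bigoplus_\alpha V_\alpha\otimes M_\alpha,\qquad
\cD(g)=\bigoplus_\alpha\cD^\alpha(g)\otimes\mathbb{1}.
\end{equation}
An intertwiner from the spin $l$ to $V_\alpha$ is determined by its value on $\ket{e}$, where $e$ is the identity of $G_0$. Conversely, each $v\in V_\alpha$ gives the intertwiner $\ket{g}\mapsto\cD^\alpha(g)v$. Hence $\alpha$ occurs $d_\alpha$ times in $l$, and $\dim M_\alpha=d_Ld_\alpha$.

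With TRS, let $\cT_L$ and $\cT_R$ be $K$ if $\epsilon=1$ and $i\sigma_yK$ if $\epsilon=-1$. Let $\cT_l$ be the anti-unitary operator with $\cT_l\ket{g}=\ket{\tilde g}$, and put $\cT_a=\cT_L\otimes\cT_l$. Using Eq.~(\ref{eq:gauge}), we have
\begin{equation}
\cD(g)\cT_a=\cT_a\cD(\tilde g),\qquad \cT_a^2=\epsilon,\qquad\cT_R^2=\epsilon.
\label{eq:T}
\end{equation}
The constraint (\ref{eq:constraint}) reads $\Theta\ket{c}=\ket{c}$, where $\Theta=\cT_a\otimes\cT_R$ satisfies $\Theta^2=1$.

\section{Lemmas on time reversal}

The first lemma settles the case of no unitary symmetry.

\begin{lemma}
\label{lem:trivial}
Let $S$ and $S'$ be anti-unitary operators on finite-dimensional spaces $M$ and $E$, both squaring to $\eta=\pm1$. Let $\ket{x}$ have weight $e^{-\braket{x|x}/2}$ on the fixed space of $S\otimes S'$. Then, in a suitable orthonormal basis, $\Tr_E\ket{x}\bra{x}$ follows the LOE if $\eta=1$ and the LSE if $\eta=-1$, with parameters $\dim M\times\dim E$.
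\end{lemma}
\begin{proof}
Take a unit vector $v\in M$. If $\eta=1$, then $v+Sv$ or $iv$ is a nonzero fixed vector of $S$. If $\eta=-1$, anti-unitarity gives $\braket{v|Sv}=\braket{S^2v|Sv}=-\braket{v|Sv}$, so $(Sv,v)$ is an orthonormal pair, on whose span $S$ acts as $i\sigma_yK$. The orthogonal complement of this vector or pair is invariant under $S$. By induction, $S=K$ or $S=i\sigma_yK$, respectively, in some orthonormal basis. The same holds for $S'$. In these bases the fixed space is $X=\overline X$ or $X=\sigma_y\overline X\sigma_y$, and the weight is that of Eq.~(\ref{eq:weights}).
\end{proof}

The second lemma divides time reversal between $V_\alpha$ and $M_\alpha$.

\begin{lemma}
\label{lem:split}
The operator $\cT_a$ maps $V_\alpha\otimes M_\alpha$ onto $V_{\alpha^\star}\otimes M_{\alpha^\star}$ as a product $\tau_\alpha\otimes S_\alpha$ of anti-unitary maps. If $\alpha^\star\neq\alpha$, then $\iota_\alpha=0$. If $\alpha^\star=\alpha$, then $\iota_\alpha=\pm1$, $\tau_\alpha^2=\iota_\alpha$, and $S_\alpha^2=\epsilon\iota_\alpha$.
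\end{lemma}
\begin{proof}
Choose orthonormal bases of all $V_\alpha$ and $M_\alpha$, and write $\cT_a=UK$ in the product basis. One basis vector of $M_\beta$ and one of $M_\alpha$ select a $d_\beta\times d_\alpha$ submatrix $x$ of $U$. By Eq.~(\ref{eq:T}), it satisfies $\cD^\beta(g)x=x\overline{\cD^\alpha(\tilde g)}$, that is,
\begin{equation}
\cD^\beta(g)\,x\,\cD^\alpha(\tilde g)^{\rm T}=x\qquad\forall g\in G_0.
\label{eq:fixed}
\end{equation}
By Schur's lemma, the solutions are the multiples of one unitary $u$ if $\beta=\alpha^\star$, and vanish otherwise. Thus $U$ maps sector $\alpha$ to sector $\alpha^\star$ as $u\otimes s$. The square matrix $s$ is unitary because $U$ and $u$ are. We set $\tau_\alpha=uK$ and $S_\alpha=sK$.

Now consider the linear map on $d_\alpha\times d_\alpha$ matrices
\begin{equation}
\Phi(x)=\frac{1}{|G_0|}\sum_{h\in G_0}\cD^\alpha(h)\,x^{\rm T}\,\cD^\alpha(\tilde h)^{\rm T}.
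\end{equation}
The map $x\mapsto Ax^{\rm T}B^{\rm T}$ has trace $\sum_{i,j}A_{ij}B_{ji}=\Tr BA$, so $\Tr\Phi=\iota_\alpha$. Every $\Phi(x)$ solves Eq.~(\ref{eq:fixed}) with $\beta=\alpha$, since the left-hand side replaces $h$ by $gh$ and the two phases cancel by Eq.~(\ref{eq:gauge}). If $\alpha^\star\neq\alpha$, it follows that $\Phi=0$ and $\iota_\alpha=0$.

Suppose $\alpha^\star=\alpha$. For any unitary $A$, the relation $(AK)^2=\pm1$ is equivalent to $A^{\rm T}=\pm A$. Hence $\cT_a^2=\epsilon$ gives $u^{\rm T}\otimes s^{\rm T}=\epsilon\,u\otimes s$. This forces $u^{\rm T}=\lambda u$, where $\lambda=\pm1$ by transposing twice, and then $s^{\rm T}=\epsilon\lambda s$. So $\tau_\alpha^2=\lambda$ and $S_\alpha^2=\epsilon\lambda$. Finally, $\Phi$ takes values in $\mathbb{C}u$ and $\Phi(u)=\lambda u$, whence $\iota_\alpha=\Tr\Phi=\lambda$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

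\subsection{Enlarging the environment}

Put $E_\alpha=V_\alpha\otimes\cH_R$, which has dimension $d_Rd_\alpha$. Regrouping the tensor factors gives the orthogonal decomposition
\begin{equation}
\cH_a\otimes\cH_R=\bigoplus_\alpha M_\alpha\otimes E_\alpha,\qquad
\ket{c}=\sum_\alpha\ket{x_\alpha}.
\end{equation}
The twirl (\ref{eq:twirl}) commutes with every $\cD(g)$, so Schur's lemma gives
\begin{equation}
WW^\dag=\bigoplus_\alpha\frac{\mathbb{1}_{d_\alpha}}{d_\alpha}\otimes\rho_\alpha
\end{equation}
for some operators $\rho_\alpha$ on $M_\alpha$. To find $\rho_\alpha$, project Eq.~(\ref{eq:twirl}) onto sector $\alpha$ and trace over $V_\alpha$. The unitaries $\cD^\alpha(h)$ drop out of this partial trace, leaving
\begin{equation}
\rho_\alpha=\Tr_{E_\alpha}\ket{x_\alpha}\bra{x_\alpha}=X_\alpha X_\alpha^\dag.
\end{equation}
Here $X_\alpha$ is the $d_Ld_\alpha\times d_Rd_\alpha$ coefficient matrix of $\ket{x_\alpha}$ in any orthonormal bases of $M_\alpha$ and $E_\alpha$.

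\subsection{$G=G_0$}

The $X_\alpha$ are unconstrained and have joint weight $e^{-\braket{c|c}}=\prod_\alpha e^{-\Tr X_\alpha X_\alpha^\dag}$. This proves Eq.~(\ref{eq:one}).

\subsection{$G=G_0\rtimes\mathbb{Z}_2^{\cT}$}

By Lemma~\ref{lem:split}, the constraint $\Theta\ket{c}=\ket{c}$ becomes
\begin{equation}
\ket{x_{\alpha^\star}}=(S_\alpha\otimes S'_\alpha)\ket{x_\alpha},\qquad S'_\alpha=\tau_\alpha\otimes\cT_R,
\label{eq:sector}
\end{equation}
for all $\alpha$. Both the constraint and the weight $\prod_\alpha e^{-\braket{x_\alpha|x_\alpha}/2}$ factorize over the sets $\{\alpha,\alpha^\star\}$. Components belonging to different sets are therefore independent.

If $\alpha^\star=\alpha$, then $S_\alpha$ and $S'_\alpha$ both square to $\epsilon\iota_\alpha=\pm1$. By Lemma~\ref{lem:trivial}, $\rho_\alpha$ follows the LOE for $\iota_\alpha=\epsilon$ and the LSE for $\iota_\alpha=-\epsilon$.

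If $\alpha^\star\neq\alpha$, then $\iota_\alpha=0$. Since $\Theta^2=1$, the conditions (\ref{eq:sector}) for $\alpha$ and $\alpha^\star$ are equivalent. Choose the bases of $M_{\alpha^\star}$ and $E_{\alpha^\star}$ to be the images under $S_\alpha$ and $S'_\alpha$ of those of $M_\alpha$ and $E_\alpha$. The condition is then $X_{\alpha^\star}=\overline{X_\alpha}$, with $X_\alpha$ unconstrained, and the pair has weight $e^{-\Tr X_\alpha X_\alpha^\dag}$. Thus $\rho_\alpha$ follows the LUE and $\rho_{\alpha^\star}=\overline{\rho_\alpha}$. This proves Eq.~(\ref{eq:three}), and with it Theorem~\ref{thm:main}.\qed

\end{document}
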